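# How Often Must a Ranking Change? Online Bipartite Matching on the Long Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ranking policies for i.i.d. online bipartite matching and ask how often the ranking has to change. A *p-phase* policy divides the horizon into $p$ intervals and uses one ranking of the offline nodes in each, with intervals and rankings fixed in advance. We answer the question for the long chain, a cycle in which every node has $k$ copies, when $k$ is large, the cycle is sufficiently long, and there are as many arrivals as offline nodes. For all $1\le p\le k$, the best $p$-phase policy leaves a fraction $k^{-3/4}p^{-1/4}$ of the offline nodes unmatched, up to polylogarithmic factors. Time-dependent rankings therefore come within a polylogarithmic factor of the optimal policy's loss, but only with nearly $k$ changes of ranking. The lower bound extends to circulant graphs.

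## 1 Introduction

In online bipartite matching, *impressions* arrive one at a time, and each is either assigned at once to an available compatible *ad* or lost. A *ranking policy* fixes an order of the ads and always assigns the first one that is compatible and available. Such policies were introduced for adversarial arrivals in [8]. In the i.i.d. model of [6] the ranking can be tailored to the instance, and on some random graphs a static ranking is optimal [1]. The best competitive ratio for the general i.i.d. model, $1-e^{1-e}$, was recently attained in [5] by a state-dependent policy.

Torrico, Ahmed and Toriello [14] derive policies from relaxations of the polyhedron of achievable matching probabilities. Two of their relaxations give static rankings, and a third gives a *time-dependent* ranking, which is the best performer overall in their experiments; see also [15]. On their cycles and circulant graphs, however, the three policies perform identically, and a policy that is not a ranking does better. This raises two questions. Can a precomputed sequence of rankings do substantially better than every static ranking on such a symmetric graph? If so, how many rankings does it take?

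We answer both for the *long chain* of [7], that is, the cycle instance of [14] with each node replaced by $k$ copies. Suppose $k$ is large, the cycle has at least $8k^2$ groups of ads, and the number of arrivals equals the number of ads. The *loss* of a policy is the expected fraction of ads it leaves unmatched.

- Our **first contribution** is a lower bound. For $p\le k/\ln k$, every policy that uses $p$ successive precomputed rankings loses $\Omega(k^{-3/4}p^{-1/4})$. The same bound holds on sufficiently long circulant graphs of degree $k$ (Theorem 3.3).

- Our **second contribution** is a construction that matches it. For every $p\le k$, some sequence of at most $p$ rankings loses at most $(\ln k)^{24}k^{-3/4}p^{-1/4}$ on the long chain (Theorem 5.3). Every policy loses $\Omega(1/k)$, so the case $p=k$ is optimal among all policies up to the logarithmic factor.

The closest earlier work concerns the two ends of this trade-off. Asadpour, Wang and Zhang [2] give a state-dependent policy for a long chain of fixed length. For the related problem of balancing loads on a cycle, Bansal and Feldheim [3] obtain a polylogarithmic gap by comparing average loads over sets of bins. Okechukwu [11] proves polynomial lower bounds on the gap for fixed rules that decide monotonically from the two endpoint loads. Our lower bound for $p=1$ is a result of the same kind, and we do not claim its diffusive mechanism as new. To our knowledge, neither the dependence on $p$ nor the near-optimality of precomputed rankings was known.

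Several of our tools are borrowed. The replacement of random arrivals by exponential amounts of work is from [5], and processing the ads in rank order goes back to [8]. The construction produces drift by switching diffusion on and off, as in a flashing ratchet [13]. We analyze it with a discrete version of Lax's formula for conservation laws [9], together with a multiscale comparison of paths in the spirit of [10, 12].

Section 2 describes the model and Section 3 proves the lower bounds. Section 4 constructs the ranking used in a single phase, and Section 5 combines these rankings into a policy. Section 6 concludes.

## 2 Model Description and Work Formulation

There are $n$ impression types and $n$ ads, both indexed by $\mathbb Z_n$. Let $\Gamma(j)$ be the set of types compatible with ad $j$. In each of $T=n$ epochs a type is drawn independently and uniformly.

A *$p$-phase policy* partitions the epochs into at most $p$ intervals and specifies a ranking of the ads for each. An arrival is matched to its best-ranked available neighbor, if it has one. The intervals and rankings may depend on the instance but not on the arrivals. Randomizing them does not improve the best expected value. We write $L_p$ for the smallest loss of a $p$-phase policy and $L^*$ for the smallest loss of any policy.

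An *arc instance of degree $d$* is one in which every $\Gamma(j)$ is an arc of exactly $d$ consecutive types containing $j$. The circulant graphs of [14] are arc instances.

The *long chain* has $n=qk$. For $x\in\mathbb Z_q$, the ads $xk,\dots,xk+k-1$ form *bin* $x$, and the types with the same indices form *link* $x$. Link $x$ is compatible with all ads in bins $x$ and $x+1$. This is an arc instance of degree $2k$.

We use the following standard coupling; see e.g. [4].

**Lemma 2.1.** *Deleting one arrival, without changing the rankings used for the others, decreases the number of matches by zero or one.*

*Proof.* Just after the deleted arrival, the sets of available ads in the two runs are nested and differ by at most one ad. Each later arrival preserves this property, since it uses the same ranking in both runs. □

In the *Poisson model*, each type arrives at rate one during $[0,1]$, and phases are time intervals. To pass between the models, pair a phase of duration $t_a$ with one of $T_a$ epochs, where $|T_a-nt_a|\le1$. The two arrival sequences of that phase can be coupled to differ by at most $\sqrt{nt_a}+1$ arrivals in expectation. By Lemma 2.1, the values of $L_p$ in the two models differ by at most
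$$\sqrt{p/n}+p/n. \tag{1}$$

In the *work model*, ad $j$ requires an amount of work $\omega_j$, where the $\omega_j$ are independent exponential variables with mean one. Each type works at unit rate on its best-ranked unfinished neighbor, and is idle if it has none. The next statement is a special case of the correspondence in [5, Lemmas 2.1 and 2.4].

**Lemma 2.2.** *The set of unfinished ads in the work model has the same law, as a process, as the set of available ads in the Poisson model. The expected total work remaining at time $1$ and the expected total idle time both equal $n$ times the loss.*

*Proof.* Given the history of completions, the residual works of the unfinished ads are independent exponentials with mean one. So in both models an ad leaves at a rate equal to the number of types for which it is the best remaining neighbor. Also, the expected remaining work is the expected number of unfinished ads. Finally, the idle time is $n$ minus the work done, and $\mathbb E\sum_j\omega_j=n$. □

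## 3 Lower Bounds from Diffusion

Consider an arc instance with $n\ge d^3$ in the work model. We can compute the outcome of a phase of duration $t$ by processing its unfinished ads in rank order. The *level* $h_i\in[0,t]$ of type $i$ is the time it spends on the ads processed so far, initially zero. Suppose the next ad $j$ has remaining work $w$.

- If $w<\sum_{i\in\Gamma(j)}(t-h_i)$, then $j$ is completed at the time $\sigma$ that solves $\sum_{i\in\Gamma(j)}(\sigma-h_i)^+=w$. The levels on $W_j=\{i\in\Gamma(j):h_i<\sigma\}$ rise to $\sigma$.
- Otherwise, $w$ decreases by $\sum_{i\in\Gamma(j)}(t-h_i)$, and all levels on $\Gamma(j)$ become $t$.

After the last ad, $t-h_i$ is the idle time of type $i$ in the phase.

Each $W_j$ is an interval. Indeed, $\{i:h_i\ge\sigma\}$ is a union of neighborhoods of earlier ads. These are arcs of the same length as $\Gamma(j)$, so each meets $\Gamma(j)$ in an initial or a final segment.

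Let $\rho_j$ be the final remaining work of ad $j$, and let $\iota_i$ be the total idle time of type $i$. They are continuous, piecewise linear functions of $\omega$. We describe their derivatives through a particle that moves as the ads are processed, phase after phase.

- If the particle is at ad $j$, or at a type in $W_j$, and $j$ is completed, it jumps to a uniformly random type in $W_j$.
- If it is at a type in $\Gamma(j)$ and $j$ is processed but not completed, it moves to ad $j$.
- If it is at a type when a phase ends, it stops there.

**Lemma 3.1.** *For almost every $\omega$, a particle started at ad $j$ ends at ad $j'$ with probability $\partial\rho_{j'}/\partial\omega_j$, and stops at type $i$ with probability $-\partial\iota_i/\partial\omega_j$.*

*Proof.* By Lemma 2.2, almost surely no completion coincides with another completion or with the end of a phase. Near such an $\omega$, the sets $W_j$ and the cases above do not change. In the first case, every new level on $W_j$ equals $(w+\sum_{i\in W_j}h_i)/|W_j|$. In the second, an increase of a level $h_i<t$ on $\Gamma(j)$ is passed to the remaining work of $j$. An increase of a final level reduces idle time by the same amount. These are the particle's transitions, and the chain rule gives the result. □

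Within a phase the particle is thus averaged over a sequence of intervals. No choice of intervals moves it faster than a diffusion.

**Lemma 3.2.** *Let $W_1,\dots,W_\nu\subseteq\mathbb Z$ be intervals of at most $d$ points. At step $r$, a walk located in $W_r$ jumps to a uniform point of $W_r$, and otherwise stays put. For every positive integer $\ell$, the probability that it ever reaches distance $2\ell$ from its start is at most $(\nu d^3/\ell^3)^{1/2}$.*

*Proof.* Start the walk at $0$. Let $P_r$ replace a function by its average on $W_r$, leaving it unchanged elsewhere. Let $g$ equal $0$ up to $\ell$, equal $1$ from $2\ell$ on, and be linear in between. Define
$$v_{\nu+1}=g,\qquad v_r=\max\{g,P_rv_{r+1}\}.$$
Every $v_r$ is non-decreasing because $W_r$ is an interval. By backward induction, $v_1(0)$ is at least the probability $\pi$ of ever reaching $[2\ell,\infty)$.

The function $v_r-g$ is the positive part of
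$$P_r(v_{r+1}-g)+(P_rg-g).$$
The two terms are orthogonal in $\ell^2(\mathbb Z)$: the first is constant on $W_r$, while the second is supported on $W_r$ and sums to zero. Since $g$ is $(1/\ell)$-Lipschitz,
$$\|v_r-g\|^2\le\|v_{r+1}-g\|^2+\frac{d^3}{12\ell^2}.$$
On $[0,\ell]$ we have $g=0$ and $v_1\ge\pi$. Hence $\pi^2\ell\le\nu d^3/(12\ell^2)$. The same bound holds in the other direction, and we add the two. □

A phase of duration $t$ completes about $t$ ads per position, so it moves the particle about $d^{3/2}\sqrt t$ positions. Over $p$ phases these distances add up to at most about $d^{3/2}\sqrt p$. Fluctuations in the total work on a longer arc cannot escape from it.

**Theorem 3.3.** *There is a constant $c_0>0$ such that every arc instance of sufficiently large degree $d$ with $n\ge d^3$ satisfies*
$$L_p\ge c_0\,d^{-3/4}p^{-1/4}\qquad\text{for }1\le p\le d/\ln d.$$

*Proof.* The error (1) is at most $2/d=o(d^{-3/4}p^{-1/4})$, so we may use the work model. Let the phases have durations $t_1,\dots,t_p$, and put
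$$s_a=t_a+1/p,\qquad \ell_a=\lceil10\,d^{3/2}\sqrt{s_a}\rceil,\qquad \ell=\sum_a\ell_a .$$
Then $\ell_a\ge d$, and $\ell\le15\,d^{3/2}\sqrt p$ by Cauchy–Schwarz. Fix an arc $J$ of $\ell$ ads, and let $A$ consist of the $29\ell$ indices within distance $14\ell$ of $J$.

Call $\omega$ *good* if, for every phase $a$ and every $x\in A$, at most $24\ell_as_a$ of that phase's intervals $W_j$ meet $[x-2\ell_a,x+2\ell_a]$. In the Poisson model, the corresponding ads are matched by arrivals of at most $6\ell_a$ specified types. The number of those arrivals is Poisson with mean at most $6\ell_as_a$, so it exceeds $24\ell_as_a$ with probability at most $e^{-\ell_as_a}$. Since $\ell_as_a\ge(d/p)^{3/2}\ge(\ln d)^{3/2}$, a union bound shows that $\omega$ is good with probability $1-o(1)$.

Fix a good $\omega$, start the particle in $J$, and follow it until it leaves $A$. In phase $a$, consider its motion among the types from any position $x\in A$. By Lemma 3.2, it reaches distance $2\ell_a$ from $x$ with probability at most $\sqrt{24}/10<1/2$. If it does, it is within $3\ell_a$ of $x$, and we restart the argument there. The expected number of restarts is at most one.

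The jumps from and to an ad add at most $2d$, so the expected maximum displacement in phase $a$ is at most $3\ell_a+2\ell_a+2d\le7\ell_a$. By Markov's inequality, the particle stays in $A$ throughout with probability at least $1/2$.

Now define
$$F=\sum_{j\in A}\rho_j-\sum_{i\in A}\iota_i .$$
By Lemma 3.1, $F$ is non-decreasing in each $\omega_j$. Moreover, $\partial F/\partial\omega_j\ge1/2$ for $j\in J$ at almost every good $\omega$.

Let $X=\sum_{j\in J}\omega_j$. Let $Y$ consist of the ratios $\omega_j/X$ for $j\in J$, together with the works outside $J$. Then $X$ is independent of $Y$, and its gamma density is $\Omega(\ell^{-1/2})$ on $I=[\ell-\sqrt\ell,\ell+\sqrt\ell]$. So, given $Y$, the values of $X\in I$ that make $\omega$ bad have expected Lebesgue measure $o(\sqrt\ell)$. With probability at least $1/2$ over $Y$, this measure is at most $\sqrt\ell/2$.

For almost every such $Y$, the function $F$ increases by at least $\sqrt\ell/4$ as $X$ crosses the middle half of $I$. By monotonicity, $|F|\ge\sqrt\ell/8$ throughout one of the outer quarters of $I$. Therefore
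$$\sum_{j\in A}\mathbb E\rho_j+\sum_{i\in A}\mathbb E\iota_i\ \ge\ \mathbb E|F|=\Omega(\sqrt\ell).$$
Averaged over the $n$ positions of $J$, the left side is $58\ell$ times the loss, by Lemma 2.2. The loss is thus $\Omega(\ell^{-1/2})$. □

For unrestricted policies, one of the inequalities of [14] suffices.

**Proposition 3.4.** *On the long chain with $k$ large and $q\ge8k^2$, we have $L^*=\Omega(1/k)$.*

*Proof.* Any $k$ consecutive bins contain $k^2$ ads and are adjacent to $k^2+k$ types. The number of arrivals of these types is binomial, with mean $k^2+k$ and variance $(1+o(1))k^2$. By the central limit theorem, $\Omega(k)$ of these ads remain unmatched in expectation; this is inequality (9) of [14]. Now average over the positions of the bins. □

## 4 A Pooling Ranking

We now consider the long chain in the work model. We rescale time so that each link is a single worker of rate one and the horizon is $k$. The aim is to keep every link busy until shortly before time $k$.

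Fix an integer $u$ with $\lambda^{50}\le u\le k$, and set
$$\lambda=\lceil\ln k\rceil,\quad c=2\lambda^3,\quad m=2\lfloor\sqrt u/\lambda^7\rfloor,\quad K=\lceil\lambda^7u^{1/4}\rceil,\quad H=\lambda^4K,\quad B=3H(4\lambda+2).$$
Asymptotic notation refers to $k\to\infty$ and is uniform in $u$. These choices give
$$B^2\le u/4,\qquad c+\sqrt{B\lambda}+H/m+\lambda Bm/\sqrt u=o(K). \tag{2}$$
Until the end of Section 5, $q$ is a multiple of $2m$ in $[k,2k]$.

By Bernstein's inequality, for fixed coefficients $|\alpha_j|\le1$,
$$\Big|\sum_j\alpha_j(\omega_j-1)\Big|=O\Big(\big(\lambda\textstyle\sum_j\alpha_j^2\big)^{1/2}+\lambda\Big) \tag{3}$$
with probability at least $1-k^{-11}$. We apply (3) to at most $k^{10}$ linear forms, none of which depends on $\omega$. Let $\mathcal E$ be the event that all these bounds hold, so $\mathbb P(\mathcal E)\ge1-1/k$. The forms include the sums over consecutive ads of a bin. So on $\mathcal E$, every $\omega_j$ is $O(\lambda)$, and any $i\le B$ consecutive ads of a bin have total work $i\pm o(K)$.

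The ads of each bin are *released* in index order. A *pooling phase* is specified as follows.

- **Blocks.** The cycle is divided into blocks of $m$ consecutive bins, alternately *strong* and *weak*. A link between two blocks belongs to the strong one. A block therefore has $m'=m\pm1$ links.
- **Fresh ads.** For an integer $v\in[u/2,u]$, each bin releases $v$ *stacks* of $c$ ads. In the two end bins of a block, the stack size is instead $3c/2$ if the block is strong and $c/2$ if it is weak.
- **Recalled ads.** Each bin has a prescribed list of at most $B$ previously released ads. The $i$-th of them is added to stack number $iB\le v/2$.
- **Ranking.** Within a block, stacks are ranked by *round*. Round $2i-1$ consists of the $i$-th stacks of the odd bins, and round $2i$ of the $i$-th stacks of the even bins. Within a stack, ads are ranked by index. The stacks of strong blocks come first, then those of weak blocks, and then all other ads.
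- **Duration.** The phase lasts $vc-\beta$, where $\beta$ is a prescribed *surplus*, possibly negative.

The *pile* of the phase consists of the last $3H$ fresh ads of each bin. The next lemma says that the phase converts the recalled work of each block into an evenly spread pile.

**Lemma 4.1.** *Suppose $\mathcal E$ holds and no work has been done on the fresh ads. For each block, let $w$ be the remaining work of its recalled ads, and let $a=\beta+w/m'$. Suppose $K\le a\le3H/2$ in every block.*

*Then every link works throughout the phase on stacks of its own block, and all recalled ads are completed. The unfinished fresh ads of each bin form a final segment of its pile. Except in the end bins of a block, there are $a\pm K$ of them.*

*Proof.* First run one block in isolation, with its own links and no deadline. Let $h^r_e$ be the time at which link $e$ is done with rounds $1,\dots,r$. Suppose the two links that share a stack reach it at times that differ by less than its work. Then they finish it together. As long as this holds for every stack,
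$$h^r=P_rh^{r-1}+f^r,\qquad h^0=0. \tag{4}$$
Here $P_r$ averages over the block's links incident to each bin of round $r$, and $f^r$ divides the work of each stack equally among those links. We analyze the solution of (4) and verify the condition for it. By induction on $r$, it then gives the true times.

Any product $\Pi$ of $s\ge0$ consecutive matrices $P_r$ is doubly stochastic and satisfies
$$\sum_y|\Pi(e,y)-\Pi(e+1,y)|=O\big((s+1)^{-1/2}\big),\qquad \Pi(e,y)=O\big((s+1)^{-1/2}+1/m\big). \tag{5}$$
To see this, unfold the path of links onto $\mathbb Z$ by reflecting at its ends. After its first step, the unfolded walk is uniform on a pair of links, and this pair then performs a simple random walk. Adjacent starting points lead to equal or adjacent pairs. The bounds follow because a symmetric binomial distribution is unimodal with largest atom $O((s+1)^{-1/2})$.

By linearity, the solution of (4) is a sum of three parts.

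*Mean work of the fresh ads.* Suppose every fresh ad has work one. The recursion is solved by $h^r_e=rc/2$, except that an end link of a strong block lags by $c/2$ in the rounds that skip its bin. If that bin is odd, the initial condition $h^0=0$ adds a correction, which lies in $[0,c/4]$ for $r\ge1$. So this part equals $rc/2+O(c)$. Before each shared stack, the difference between its two links is at most the stack size minus $3c/4$.

*Fluctuations of the fresh ads.* In $h^r_e-h^r_{e+1}$, the squared coefficients of the $\omega_j-1$ sum to $O(c\sum_{s\le2u}1/s)=O(c\lambda)$, by (5). In $h^r_e$ they sum to $O(c(\sqrt u+u/m))=O(\lambda^{10}\sqrt u)$. By (3), this part contributes $O(\lambda^{5/2})=o(c)$ to differences and $O(\lambda^{11/2}u^{1/4})=o(K)$ to levels.

*Recalled ads.* These add vectors with entries $O(\lambda)$ in rounds $2iB-1$ and $2iB$, for $i\le B$. By (5), they contribute
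$$O\Big(\lambda\sum_{i=0}^B(1+iB)^{-1/2}\Big)=O(\lambda)$$
to differences. All of them have entered by round $v$. For $r\ge3v/2$, their contribution to any two levels therefore differs by $O(\lambda Bm/\sqrt u)=o(K)$, and its average over the block is $w/m'$.

Every stack has work at least its size minus $O(\lambda^2)$, so the condition for (4) holds. We conclude that
$$h^r_e=rc/2+w/m'\pm o(K)\qquad\text{for }r\ge3v/2. \tag{6}$$

The phase ends at time $vc+w/m'-a$. By (6), this is before any link finishes its last stack. Hence no link leaves its block's stacks, and the isolated runs agree with the actual one.

Also by (6), the $i$-th stack of a bin is finished if $(v-i)c\ge a+K/2$, and unfinished if $(v-i)c\le a-K/2$. In particular, the recalled ads are completed. A bin with stacks of size $c$ keeps $a\pm K$ fresh ads, and an end bin keeps at most $\frac32(a+K)\le3H$. □

The same calculation gives a static ranking.

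**Corollary 4.2.** *Some static ranking has loss $O(\lambda^7k^{-3/4})$ in the work model.*

*Proof.* Take $u=v=\lfloor k/c\rfloor$. Treat the whole cycle as one block, with no end bins and no recalled ads. Since $q\ge m$, the estimates (5) and (6) still hold. On $\mathcal E$, no link is idle before time $k-2K$. By Lemma 2.2, the loss is at most $(2K+1)/k$. □

## 5 Policies Built from Pooling

Work left in a pile stays there until we recall it. This lets us move work in a chosen direction: we repeatedly recall the part in one half of a block and leave the other half alone. We use this to sort a block, sending work up to a threshold to the left and the excess to the right.

A *sorting step* with integer threshold $\theta\in[0,2H]$ consists of $4\lambda+2$ pooling phases. They have the same blocks and the same $v$, and strong and weak blocks are exchanged after every phase.

1. Two phases have surplus $-2\lambda K$. The first recalls all piles of the preceding step, and the second recalls the pile of the first. In the second phase's pile, call the last $\theta$ ads of each bin *left ads* and the others *right ads*.
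2. The next $2\lambda$ phases have surplus $K$. The first of them recalls the left ads in the right half of each block. Each of the others recalls the part of the preceding pile in the right half.
3. The last $2\lambda$ phases are the mirror image. They begin by recalling the right ads in the left half.

All recall lists are fixed in advance, and have at most $B$ ads per bin.

**Lemma 5.1.** *Suppose $\mathcal E$ holds. At the start of a step, suppose no unreleased ad has been worked on, and all unfinished released ads are recalled by its first phase. Suppose also that in every block their remaining work $Z$ satisfies $|Z-mH|\le mH/4$.*

*Then no link is idle during the step, no unreleased ad is worked on, and all unfinished released ads end up in the step's piles. At the end, the remaining released work is $\min\{Z,m\theta\}+O(\lambda Km)$ in the left half of the block, and exactly $Z+\xi$ in the whole block. Here $\xi=\sum(\omega_j-1)$, summed over the ads the block releases during the step.*

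*Proof.* We apply Lemma 4.1 to each phase. By (2), a phase with parameter $a$ leaves work $a\pm2K$ in every bin other than the end bins. The end bins hold $O(H)=o(Km)$, and replacing $m'$ by $m$ changes $a$ by $o(K)$.

In the first two phases, $a=Z/m+O(\lambda K)$, which is in the permitted range. The left ads of the block then hold $\min\{Z,m\theta\}+O(\lambda Km)$, and the right ads hold the rest.

Let $w_i$ be the work recalled in the $i$-th phase of part 2. That phase has $a=K+w_i/m'$ and leaves $w_i/2+O(Km)$ in each half. Thus $w_{i+1}=w_i/2+O(Km)$, and $a$ stays in $[K,H]$. Over $2\lambda$ phases, the left half receives $w_1+O(\lambda Km)$, while $2^{-2\lambda}w_1+O(Km)=O(Km)$ remains in the right half. Part 3 is symmetric, and the claim about the left half follows.

The phases come in pairs of equal duration and opposite strength, and their surpluses sum to zero. So each bin releases exactly $(4\lambda+2)vc$ ads, and the block's links perform exactly $m(4\lambda+2)vc$ units of work. This gives the total. □

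The policy first releases $H$ ads in each bin, to be recalled by the first phase. It then performs sorting steps $r=0,\dots,R-1$, where $R\le k/u$, shifting the blocks by half a block each time. For $x\equiv r\pmod2$, block $(r,x)$ consists of the bins in $[(x-1)m/2,(x+1)m/2)$. We extend these indices periodically to $x\in\mathbb Z$.

Write the work in block $(r,x)$ at the start of step $r$ as $mH+z_{r,x}$. For $r=0$, we instead set $z_{0,x}=0$ and include the initial ads' fluctuation, which is $o(Km)$, in $\xi_{0,x}$. Write the threshold of step $r$ as $\theta_r=H+\vartheta_r/m$.

Block $(r+1,x)$ is the union of the right half of block $(r,x-1)$ and the left half of block $(r,x+1)$. As long as Lemma 5.1 applies, we therefore have
$$z_{r+1,x}=z_{r,x-1}+\xi_{r,x-1}-\varphi_{r,x-1}+\varphi_{r,x+1},\qquad \varphi_{r,x}=\min\{z_{r,x},\vartheta_r\}+\varepsilon_{r,x}. \tag{7}$$
Here $|\varepsilon_{r,x}|\le D:=C\lambda Km$ for an absolute integer constant $C\ge5$. We choose the thresholds periodically:
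$$M=300\lambda^2,\qquad \vartheta_r=D\,\big(2(r\bmod M)+1-M\big).$$
Since $DM=o(mH)$, every $\theta_r$ is an integer in $[0,2H]$.

The errors $\varepsilon$ may depend on $\omega$ arbitrarily. The next lemma shows that neither they nor the fluctuations $\xi$ accumulate.

**Lemma 5.2.** *On $\mathcal E$, if (7) holds with $|\varepsilon|\le D$ for all steps before $r$, then $|z_{r,x}|\le4DM$ for every $x$.*

*Proof.* Choose functions $\Xi_s$ with $\Xi_s(x+1)-\Xi_s(x-1)=\xi_{s,x}$. Define $G_0=0$ and, for $x\equiv s\pmod 2$,
$$G_{s+1}(x)=\min\{G_s(x+1),\,G_s(x-1)+\vartheta_s\}+\Xi_s(x-1)+\varepsilon_{s,x}.$$
By (7) and induction, $z_{s,x}=G_s(x+1)-G_s(x-1)$.

Thus $G_r(y)$ is the minimum cost of a path $\gamma(0),\dots,\gamma(r)=y$ with increments $\pm1$ and a free starting point. Step $s$ of the path, arriving at $x$, costs its *noise* $\Xi_s(x-1)$, plus $\varepsilon_{s,x}$, plus $\vartheta_s$ if it goes up.

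*Comparing noise.* We first show:

$(*)$ Two paths over the same $\tau$ steps with the same final point have total noises that differ by at most $D\tau$.

Between any two points that can be joined by a path, fix one such path and call it *straight*. The noise difference between two paths in $(*)$ is a signed sum of at most $\tau^2$ variables $\xi_{s,x}$. These involve distinct ads, because $\tau\le R<q/m$. For a fixed pair of paths, (3) bounds the sum by
$$O\big(\tau\sqrt{\lambda^2muc}\,\big)=O(\tau\lambda^6mu^{1/4})\le\tau Km.$$
We include in $\mathcal E$ this bound for all pairs in which each path consists of at most two straight pieces. Up to periodicity there are $O(k^8)$ such pairs. We also include the bounds $|\xi_{s,x}|\le Km$.

Now bisect an arbitrary path in time, recursively. There are at most $2\lambda$ levels of bisection, and each changes the noise by at most $\tau Km$. So the path's noise is within $2\lambda\tau Km$ of that of the straight path with the same ends. Two paths as in $(*)$ therefore differ by at most $(4\lambda+1)\tau Km\le D\tau$.

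*Optimal paths use both directions.* Suppose $r\ge M$, and take an optimal path ending at time $r$. Counting backward from $r$, divide its steps into $P=\lfloor r/M\rfloor$ windows of length $M$ and a remainder. Let $Q_i$ be the number of up-steps in window $i$, where window $1$ is the latest. Let $\bar Q_w$ be the mean of $Q_1,\dots,Q_w$.

In any window, the cheapest placement of $Q$ up-steps has threshold cost
$$D\sum_{i<Q}(2i+1-M)=D(Q^2-MQ).$$
Replace the last $w$ windows by a path with the same ends, whose up-steps are divided as evenly as possible among the windows and placed most cheaply. By $(*)$ and $|\varepsilon|\le D$, the other costs change by at most $3D$ per step. Optimality gives
$$\sum_{i\le w}(Q_i-\bar Q_w)^2\le w/4+3wM\le4wM,\qquad\text{so}\qquad|\bar Q_{\lceil w/2\rceil}-\bar Q_w|\le\sqrt{8M}.$$

Next compare with a path that has the same final point, $M/2$ cheapest up-steps in every window, and the same increments in the remainder. This gives $\sum_{i\le P}(Q_i-M/2)^2\le3r\le6PM$, and hence $|\bar Q_P-M/2|\le\sqrt{8M}$.

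At most $2\lambda$ halvings lead from $w=P$ to $w=1$. Therefore
$$|Q_1-M/2|\le(2\lambda+1)\sqrt{8M}<M/2,$$
and the last $M$ steps include both an up-step and a down-step.

*Conclusion.* Take an optimal path to $x-1$, and turn a down-step among its last $M$ steps into an up-step. The rest of the path shifts by two and ends at $x+1$. The threshold cost changes by at most $DM$, the noise by at most $DM$, and the errors by at most $2DM$. Thus $z_{r,x}\le4DM$.

The bound $z_{r,x}\ge-4DM$ follows in the same way, by reversing an up-step of an optimal path to $x+1$. If $r<M$, we shift the entire path instead. □

It remains to choose the parameters and remove the restriction on $q$.

**Theorem 5.3.** *On the long chain with $k$ sufficiently large and $q\ge8k^2$,*
$$L_p\le(\ln k)^{24}\,k^{-3/4}p^{-1/4}\qquad\text{for }1\le p\le k.$$

*Proof.* We first work on a chain of $q_0$ bins, where $q_0\in[k,2k]$ is a multiple of $2m$. If $p<4\lambda+2$, Corollary 4.2 gives a sufficient bound. Otherwise set
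$$R=\min\Big\{\Big\lfloor\frac p{4\lambda+2}\Big\rfloor,\Big\lfloor\frac k{\lambda^{55}}\Big\rfloor\Big\},\qquad u=\Big\lceil\frac k{(4\lambda+2)cR}\Big\rceil .$$
Then $\lambda^{50}\le u\le\max\{k/p,\lambda^{51}\}$ and $R\le k/u$. Since $H=o(u)$, we can choose values $v_0,\dots,v_{R-1}\in[u/2,u]$ for the $R$ steps whose sum is $\lfloor(k-H)/((4\lambda+2)c)\rfloor$.

The policy has at most $p$ phases and releases at most $k$ ads per bin. Its steps end no earlier than time $k-2H$, and we keep the last ranking until time $k$.

On $\mathcal E$, Lemmas 5.1 and 5.2 apply at every step by induction, because $4DM=o(mH)$. So no link is idle before time $k-2H$. By Lemma 2.2, the loss in the Poisson model is at most
$$(2H+1)/k=O\big(\lambda^{11}u^{1/4}/k\big)=O\big(\lambda^{23.75}k^{-3/4}p^{-1/4}\big).$$

For $q\ge8k^2$, divide the cycle into arcs of $q_0$ bins and a remainder of fewer than $2k$ bins. Use the rankings above on every arc. By Lemma 2.1, deleting the arrivals on links between arcs cannot improve the result. Each arc is then a chain of $q_0$ bins with one link removed, and removing that link costs at most $k$ expected matches.

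The removed links, the remainder and the error (1) together add $O(1/k)$ to the loss. For large $k$, the stated bound absorbs this term and all constants. □

Combining the bounds determines the trade-off.

**Corollary 5.4.** *On the long chain with $k$ sufficiently large and $q\ge8k^2$, the following hold.*

1. *For all $1\le p\le k$, $L_p$ equals $k^{-3/4}p^{-1/4}$ up to a factor $(\ln k)^{O(1)}$.*
2. *$L_k=O\big((\ln k)^{24}L^*\big)$.*
3. *If $p\le k/(\ln k)^{100}$, then $L_p-L^*=\Omega(k^{-3/4}p^{-1/4})$.*

*Proof.* The upper bound in the first claim is Theorem 5.3. The lower bound is Theorem 3.3 with $d=2k$ when $p\le k/\ln k$, and Proposition 3.4 otherwise. The second claim follows from Theorem 5.3 and Proposition 3.4. For the third, combine Theorem 3.3 with $L^*\le L_k\le(\ln k)^{24}/k$. □

## 6 Conclusions

On long chains with large $k$, we have determined the value of changing a precomputed ranking, up to polylogarithmic factors. Using $p\le k$ rankings in place of one divides the loss by about $p^{1/4}$. At $p=k$, the loss is within a polylogarithmic factor of that of the dynamic program. In particular, the static rankings of [14] lose polynomially more than the optimal policy on these instances, under any fixed tie-breaking order, while suitably chosen time-dependent rankings do not.

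Several questions remain. We have not optimized the exponent $24$, and the construction is asymptotic rather than practical. The lower bound covers the circulant graphs of [14], but we have proved the matching upper bound only for the long chain. Our lower bound also does not apply when each new ranking may depend on the current state, as it would if a relaxation were re-solved. It would be interesting to know how much that freedom changes the trade-off.
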